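# Continuous Collapse of Infinite Quantum Systems under Local Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-time behaviour of the quantum filter is studied for infinite systems in which finitely many variables are observed by efficient detectors.

Let a finite-level probe be coupled to a medium described by an arbitrary separable C\*-algebra. If the mean square norm of the stochastic propagator grows subexponentially, the a posteriori state purifies and forgets its initial value, in time average and on the observable space. For a free Fermi medium, with any interaction among the probe and finitely many modes, an observable system collapses in this sense if and only if the medium has no absolutely continuous spectrum. The half-infinite Heisenberg chain in a Gaussian random field of any nonzero strength is almost surely collapsed, in the same sense, by observing the three components of its first spin.

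For a harmonic system with a bounded nonnegative force operator and finitely many observed coordinates, every density operator in Fock space collapses in trace norm to a pure Gaussian filter if and only if the observed vectors are cyclic and the force operator has no absolutely continuous spectrum. In particular, a half-infinite chain with finitely many different masses is collapsed by observing its first atom exactly when the masses are not eventually periodic.

## 1. Introduction

In quantum filtering theory the reduction of a state is a dynamical process, and whether it runs to completion is a mathematical question. Belavkin [1] derived the filtering equation over an arbitrary algebra. He solved it for a linear diffusion on a symplectic space of any dimension with one observed variable, and exhibited the collapse to a stationary pure state for a single free particle. The generality of that framework suggests a further problem: can a detector that watches one degree of freedom collapse a system that has infinitely many?

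For finite-level systems, purification is characterised by Maassen and Kümmerer [3], and van Handel [4] derives filter stability from observability. The characterisation in [3] fails in infinite dimension [5]. Collapse is known for particular linear models [2], including the free particle with non-Gaussian initial data [6, 7]. For finitely many Gaussian modes, the existence of a stabilising pure solution of the Riccati equation is governed by detectability [8]. A free field observed at every point is treated in [9], and single-site measurements of disordered chains are studied in the physics literature [10, 11]. We know of no earlier collapse criterion for infinitely many degrees of freedom observed through finitely many channels.

We show that the answer is spectral. Absolutely continuous spectrum carries fresh uncertainty from infinity to the detector at a positive rate. With singular spectrum, only $o(T)$ modes effectively reach the detector in time $T$, and the observation catches up with them. Neither criterion below depends on the strength of the observation.

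Section 2 proves a sufficient condition for collapse over an arbitrary algebra (Theorem 1). Section 3 gives the spectral dichotomy for an observable interacting impurity in a Fermi medium (Theorem 2), and treats disordered interacting spin chains (Theorem 3). These results hold uniformly over all initial states, but for each observable separately and in time average. Sections 4 and 5 treat harmonic systems with observed coordinates. There the criterion gives collapse of the whole system in trace norm, for all density operators in Fock space (Theorem 4). It also gives collapse of characteristic functions for all states with bounded second moments (Proposition 3). All detectors are assumed efficient.

Several ideas are borrowed. The classical model for Theorem 1 is the perfect filtering of zero-entropy signals [12]. Relative entropy was applied to classical filters in [13] and to quantum ones in [14, 15]. Our constant $C_T$ is the normaliser of Shtarkov [16], and the stationary filter is constructed as by Kunita [17]. The counting of modes goes back to Størmer and Voiculescu [18]. Weak bonds and large fields are used as bottlenecks for operator growth in [19], and annihilators of Gaussian states are used dynamically in [20]. Auxiliary facts are collected in the Appendix.

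## 2. Filtering and collapse over an arbitrary algebra

**2.1. Basic notation.** Let $\mathcal B$ be a separable unital C\*-algebra, the *medium*, with a strongly continuous automorphism group $\beta_t$. Put $\mathcal A=\mathbf M_n\otimes\mathcal B$. The matrix algebra $\mathbf M_n$ is the *probe*, on which $\beta_t$ acts trivially. Fix an interaction $H=H^*\in\mathcal A$ and self-adjoint observed variables $G_1,\dots,G_r\in\mathbf M_n$. The unobserved dynamics $\alpha_t$ has generator $\delta=\delta_0+i[H,\cdot\,]$, where $\delta_0$ generates $\beta_t$.

Let $Y$ be a standard Wiener process in $\mathbf R^r$ under $\mathbf P$, with filtration $\mathcal F_t$ and shifts of increments $\theta_t$. The linear filtering equation of [1] is solved, in the interaction picture, by the propagator

$$dV_t=-\Big(i\beta_t(H)+\tfrac18\sum_jG_j^2\Big)V_t\,dt+\tfrac12\sum_jG_jV_t\,dY_j,\qquad V_0=1.\tag{2.1}$$

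Factoring out the matrix solution for $H=0$ leaves a linear ordinary differential equation in $\mathcal A$ on each trajectory. Thus $V_t$ is an invertible element of $\mathcal A$. With $I_t=V_t^*V_t$,

$$V_{t+s}=\beta_t(V_s\circ\theta_t)V_t,\qquad \mathbf E I_t=1.\tag{2.2}$$

For an initial state $\varphi$, the output law and the a posteriori state are

$$d\mathbf P^\varphi|_{\mathcal F_t}=\varphi(I_t)\,d\mathbf P,\qquad \pi_t^\varphi(X)=\frac{\varphi(V_t^*\beta_t(X)V_t)}{\varphi(I_t)}.$$

By (2.2), the conditional law of $\theta_tY$ given $\mathcal F_t$ is $\mathbf P^{\pi_t^\varphi}$.

Define the *capacity* of the observation by

$$\kappa=\limsup_{T\to\infty}T^{-1}\log C_T,\qquad C_T=\mathbf E\|V_T\|^2 .$$

Lemma 2 below shows that $C_T<\infty$. If $V^0_t$ is the unitary solution of (2.1) with all $G_j=0$, then $V_t^{0*}V_t$ solves (2.1) with $H$ omitted and $G_j$ replaced by $\alpha_t(G_j)$. Hence $\kappa$ depends only on $\alpha$ and the $G_j$, and not on the division into probe and medium.

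For $g\in\mathbf R^r$ put $T_t^g(X)=\mathbf E[e^{ig\cdot Y_t+|g|^2t/2}V_t^*\beta_t(X)V_t]$. By (2.2) and Itô's formula this is a strongly continuous semigroup. Its generator, on the domain of $\delta$, is

$$\mathcal L^g=\delta-\mathcal D+i\sum_jg_j\,G_j\circ,\qquad \mathcal D=\tfrac18\sum_j[G_j,[G_j,\cdot\,]],\tag{2.3}$$

where $G\circ X=\frac12(GX+XG)$. We write $T_t=T_t^0$ for the Lindblad semigroup.

For $A\in\mathcal F_s$ let $X_A=\mathbf E[1_AI_s]$, so that $\mathbf P^\varphi(A)=\varphi(X_A)$. The closed span $\mathcal O$ of all the $X_A$ is the *observable space*. Following [4], the system is *observable* if $\mathcal O=\mathcal A$.

**2.2. Collapse.** The impurity of a state $\pi$, as seen by $X$, is measured by

$$d(\pi,X)=\sup\{|\chi(X-\pi(X)1)|:\ \chi\in\mathcal A^*,\ -\pi\le\chi\le\pi\}.$$

This is a seminorm in $X$, bounded by $2\|X\|$. It vanishes identically exactly when $\pi$ is pure. For a real classical variable it is the mean absolute deviation.

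**Definition 1.** The system *collapses on* a subspace of $\mathcal A$ if there is a state $\varphi_*$ such that, for every $X$ in that subspace,

$$\lim_{T\to\infty}\sup_\varphi\frac1T\int_0^T\mathbf E^\varphi d(\pi_t^\varphi,X)^2\,dt=0,\tag{I}$$

$$\lim_{T\to\infty}\sup_\varphi\frac1T\int_0^T\mathbf E^\varphi|\pi_t^\varphi(X)-\pi_t^{\varphi_*}(X)|^2\,dt=0.\tag{II}$$

The suprema run over all states of $\mathcal A$. The system *collapses* if it collapses on $\mathcal A$.

Condition (I) is purification. Condition (II) says that one filter, which knows only the output, recovers the a posteriori state whatever the initial state was. No absolute continuity between $\varphi$ and $\varphi_*$ is assumed.

**Theorem 1.** *If $\kappa=0$, the system collapses on its observable space $\mathcal O$.*

PROOF. The square roots of the averages in (I) and (II) are seminorms in $X$ bounded by $2\|X\|$. It therefore suffices to take $X=X_A$ with $A\in\mathcal F_s$.

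Let $\psi$ be the GNS vector of $\varphi$, and let $\mathcal R$ be the commutant of $\mathcal A$ in that representation. The normal states

$$m_t(R)=(V_t\psi|RV_t\psi)/\varphi(I_t),\qquad R\in\mathcal R,$$

form a $\mathbf P^\varphi$-martingale. Since $R$ commutes with $I_t$, we have $m_t\le\|I_t\|\varphi(I_t)^{-1}m_0$. Appendix 1 and Jensen's inequality give

$$0\le S_t:=\mathbf E^\varphi S(m_t\|m_0)\le\log\mathbf E^\varphi\frac{\|I_t\|}{\varphi(I_t)}=\log C_t.$$

Now condition on $\mathcal F_t$. The event $\{\theta_tY\in A\}$ has conditional probability $a=\pi_t^\varphi(X)$. We may assume $0<\mathbf P(A)<1$, so that $0<a<1$. Let $m'$ and $m''$ be the conditional means of $m_{t+s}$ on this event and on its complement. Then

$$m_t=am'+(1-a)m'',\qquad am'(R)=(V_t\psi|R\beta_t(X)V_t\psi)/\varphi(I_t).$$

The vector $V_t\psi$ is cyclic because $V_t$ is invertible. So the functionals between $-\pi_t^\varphi$ and $\pi_t^\varphi$ are exactly $(V_t\psi|R\beta_t(\cdot)V_t\psi)/\varphi(I_t)$ with $R\in\mathcal R$ and $-1\le R\le1$. Consequently

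$$d(\pi_t^\varphi,X)=a\|m'-m_t\|=(1-a)\|m''-m_t\|.$$

Convexity, Donald's identity and Pinsker's inequality (Appendix 1) yield

$$\begin{aligned}\mathbf E^\varphi[S(m_{t+s}\|m_0)|\mathcal F_t]&\ge aS(m'\|m_0)+(1-a)S(m''\|m_0)\\&\ge S(m_t\|m_0)+\frac{d(\pi_t^\varphi,X)^2}{2a(1-a)}.\end{aligned}$$

Thus $S_{t+s}-S_t\ge2\mathbf E^\varphi d(\pi_t^\varphi,X)^2$. Since $S_t$ is nondecreasing, integration gives

$$\int_0^T\mathbf E^\varphi d(\pi_t^\varphi,X)^2\,dt\le\frac s2\log C_{T+s},$$

and (I) follows.

To construct $\varphi_*$, fix an integer $k\ge1$ and put $x_\varphi=\varphi(I_k)/\|I_k\|\in(0,1]$. For $\varepsilon>0$ let $\varphi_\varepsilon$ maximise the weak\* continuous function $\varphi\mapsto\mathbf E[\|I_k\|\log(\varepsilon+x_\varphi)]$. Differentiation along the segment from $\varphi_\varepsilon$ to any $\varphi$ gives

$$\mathbf E\Big[\|I_k\|\frac{\varepsilon+x_\varphi}{\varepsilon+x_{\varphi_\varepsilon}}\Big]\le C_k.$$

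Let $\varphi_k$ be a limit point of $\varphi_\varepsilon$ as $\varepsilon\to0$. By Fatou's lemma and $\varphi(I_k)\le\|I_k\|$, every $\varphi$ satisfies $\mathbf E^\varphi[\varphi(I_k)/\varphi_k(I_k)]\le C_k$.

Set $\varphi_*=\sum_k\varphi_k/(k(k+1))$, and let $D_t$ be the relative entropy of $\mathbf P^\varphi$ with respect to $\mathbf P^{\varphi_*}$ on $\mathcal F_t$. Then $D_t$ is nondecreasing and $D_k\le\log(k(k+1)C_k)=o(k)$, uniformly in $\varphi$. The classical chain rule and Pinsker's inequality give

$$D_{t+s}-D_t\ge2\mathbf E^\varphi|\pi_t^\varphi(X)-\pi_t^{\varphi_*}(X)|^2.$$

Integration over $t$ proves (II). ∎

**2.3. The stationary a posteriori state.** Suppose that $\mathcal A$ has a $\beta$-invariant tracial state $\tau$. Then $\tau\circ T_t=\tau$ by (2.3). The output therefore has stationary increments under $\mathbf P^\tau$, and extends to all $t\in\mathbf R$.

Let $\pi^{(t)}=\pi_t^\tau\circ\theta_{-t}$ be the filter at time $0$ started from $\tau$ at time $-t$. For a bounded function $c$ of the increments on $[-t,0]$, the expectation of $c\,\pi^{(t+u)}(X)$ is

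$$\tau\big(T_u\,\mathbf E[c\,V_t^*\beta_t(X)V_t]\big),$$

which does not depend on $u\ge0$. So $\pi^{(t)}$ is a bounded martingale in $t$. It converges almost surely in the weak\* topology to a random state $\pi_\infty$, the *stationary a posteriori state*.

**Proposition 1.** *If the system collapses, then $\pi_\infty$ is almost surely pure.*

PROOF. Let $X=X^*$. The pairs $(\pi,\chi)$ with $-\pi\le\chi\le\pi$ form a compact metrisable set. We can therefore choose $\chi$ measurably, with $-\pi_\infty\le\chi\le\pi_\infty$ and $\chi(X-\pi_\infty(X)1)=d(\pi_\infty,X)$. The conditional expectation of $\chi$ given the increments on $[-t,0]$ lies between $\pm\pi^{(t)}$. Hence

$$\mathbf E^\tau d(\pi_\infty,X)\le\mathbf E^\tau d(\pi_t^\tau,X)+\mathbf E^\tau|\pi^{(t)}(X)-\pi_\infty(X)|.$$

By (I), the right side has lower limit zero. Apply this to a countable dense set of $X$. ∎

**2.4. Observability and capacity.** The next two lemmas verify the hypotheses in applications.

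**Lemma 1.** *Suppose that $1,G_1,\dots,G_r$ span $\mathbf M_n$, and that $\mathbf M_n$ lies in the domain of every power of $\delta$. Then $\mathcal O$ contains the algebra $\mathcal A_0$ generated by $\delta^k(\mathbf M_n)$, $k\ge0$.*

PROOF. By (2.2), each $T_t^g$ preserves $\mathcal O$. So each $\mathcal L^g$ preserves $\mathcal O_0=\mathcal O\cap\mathcal A_0$. Taking differences, so does $a\circ$ for every $a\in\mathbf M_n$. Since $[a\circ,b\circ]=\frac14[[a,b],\cdot\,]$, so does commutation with any matrix. It follows that left multiplication by matrices, $\mathcal D$ and $\delta$ all preserve $\mathcal O_0$.

The elements $a\in\mathcal A_0$ with $a\mathcal O_0\subset\mathcal O_0$ form an algebra containing $\mathbf M_n$. This algebra is $\delta$-invariant, because $\delta(a)X=\delta(aX)-a\delta(X)$. It is therefore all of $\mathcal A_0$. Finally, $1\in\mathcal O_0$. ∎

**Lemma 2.** *Let $\mathcal N\supset\mathbf M_n$ be a \*-subalgebra of $\mathcal A$ with a faithful unital representation of finite dimension $N$. Suppose that for $t\le T$ there is a finite measurable decomposition*

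$$\beta_t(H)=H'(t)+\sum_\nu c_\nu(t)u_\nu(t),\qquad \sum_\nu|c_\nu(t)|\le\varepsilon,$$

*where $H'(t)\in\mathcal N$ is self-adjoint and the $u_\nu(t)$ are unitaries with $u_\nu\mathcal Nu_\nu^*=\mathcal N$. Then $C_T\le Ne^{2\varepsilon T}$.*

PROOF. Let $V'_{s,t}\in\mathcal N$ be the propagator of (2.1) from $s$ to $t$ with Hamiltonian $H'$. The Dyson series writes $V_T$ as a sum of integrals of products

$$W=V'_{t_m,T}\,u_{\nu_m}(t_m)\,V'_{t_{m-1},t_m}\cdots u_{\nu_1}(t_1)\,V'_{0,t_1},$$

with deterministic weights of total absolute mass at most $e^{\varepsilon T}$. Moving the unitaries to the left shows that $W^*W\in\mathcal N$. Independence of increments gives $\mathbf EW^*W=1$. Hence $\mathbf E\|W\|^2\le\mathbf E\operatorname{Tr}W^*W=N$, and Minkowski's inequality completes the proof. ∎

Every $H$ is a finite linear combination of tensor products of unitaries. The choice $\mathcal N=\mathbf M_n$ therefore shows that $C_T$ is always finite.

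## 3. Collapse of interacting media

**3.1. An impurity in a Fermi medium.** Let $\mathcal B$ be the CAR algebra over a separable Hilbert space $\mathfrak h$. Put $\gamma(v)=a(v)+a^*(v)$, so that $\gamma(v)^2=\|v\|^2$. Let $\beta_t\gamma(v)=\gamma(e^{it\mathsf h}v)$ for a self-adjoint operator $\mathsf h$, and let $\tau$ be the trace of $\mathcal A$. The interaction $H$ is any self-adjoint polynomial in finitely many fields $\gamma(v_1),\dots,\gamma(v_l)$ with coefficients in $\mathbf M_n$. It need not be small or quadratic.

**Theorem 2.** *For every such $H$ and all $G_1,\dots,G_r$:*

*(a) if $\mathsf h$ has no absolutely continuous spectrum, then $\kappa=0$;*

*(b) otherwise $\pi_\infty$ is almost surely not pure.*

*In particular, an observable system collapses if and only if $\mathsf h$ has no absolutely continuous spectrum. Its stationary a posteriori state is pure with probability one or zero accordingly.*

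PROOF. (a) Fix $0<\varepsilon<1$. For large $T$, Appendix 2 gives a projection $P$ of rank at most $\varepsilon T$ with $\|(1-P)e^{it\mathsf h}v_j\|\le\varepsilon$ for $t\le T$. Let $\mathcal N$ be generated by the probe and the fields over $P\mathfrak h$. Then $N\le n2^{\varepsilon T}$.

Write $H=H_1+H_1^*$, where $H_1$ is a linear combination of products of a unitary matrix and fields. In $\beta_t(H)$ substitute

$$\gamma(e^{it\mathsf h}v_j)=\gamma(Pe^{it\mathsf h}v_j)+\gamma((1-P)e^{it\mathsf h}v_j)$$

and expand. The terms without $1-P$ form a self-adjoint element of $\mathcal N$. If $w\in P\mathfrak h$ or $w\perp P\mathfrak h$, then $\gamma(w)$ is $\|w\|$ times a unitary normalising $\mathcal N$. The remaining terms thus have the form required in Lemma 2, with total weight at most $C\varepsilon$, where $C$ depends only on $H$. Hence $\kappa\le\varepsilon\log2+2C\varepsilon$ for every $\varepsilon$.

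(b) Enlarge $\mathfrak h$ by one decoupled mode of zero energy, and let $\gamma_0$ be the field of a unit vector in it. Define an isometry of the original $\mathfrak h$ into $L^2(\tau)$ by $\mathcal Jv=\sqrt2\,a^*(v)\gamma_0$. The element $\mathcal Jv$ commutes with the probe. It also commutes with $H$ if $v\perp v_1,\dots,v_l$. Therefore $\mathcal D\mathcal J=0$, and $\mathcal L^0\mathcal J-i\mathcal J\mathsf h$ is bounded and of finite rank.

On $L^2(\tau)$ the operator $\delta$ is skew-adjoint and $\mathcal D$ is bounded and positive. So $T_t$ is a contraction semigroup, and has a unitary dilation $e^{itA}$ [22]. For $x=\mathcal Jv$ with $v$ in the domain of $\mathsf h$,

$$\|e^{itA}x-T_tx\|^2=\|x\|^2-\|T_tx\|^2=2\int_0^t\|\mathcal D^{1/2}(T_sx-x)\|^2ds=O(t^3).$$

Thus $x$ is in the domain of $A$ and $iAx=\mathcal L^0x$. So $A\mathcal J-\mathcal J\mathsf h$ has finite rank. By Pearson's theorem (Appendix 3), $e^{-isA}\mathcal Je^{is\mathsf h}v$ converges as $s\to\infty$ for every $v$ in the absolutely continuous subspace. Projecting the Cauchy criterion onto $L^2(\tau)$ gives

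$$\lim_{s\to\infty}\sup_{t\ge0}\|(T_t-\beta_t)\mathcal Je^{is\mathsf h}v\|_2=0.\tag{3.1}$$

The absolutely continuous subspace is infinite-dimensional. Choose three orthonormal vectors in it, apply $e^{is\mathsf h}$, and call their fields $\gamma_1,\gamma_2,\gamma_3$. Put $u_k=i\gamma_k\gamma_0$. These are self-adjoint unitaries. Given $\varepsilon>0$, by (3.1) and its adjoint we can take $s$ so large that $\|T_tu_k-\beta_tu_k\|_2\le\varepsilon^2/2$ for all $t\ge0$. Then

$$\mathbf E\|[\beta_t(u_k),V_t]\|_2^2=2-2\tau\big(\beta_t(u_k)T_t(u_k)\big)\le\varepsilon^2.$$

The products $w_k=iu_ku_3=i\gamma_k\gamma_3$, $k=1,2$, are anticommuting self-adjoint unitaries in the original algebra $\mathcal A$. They satisfy the same estimate with $4\varepsilon^2$. Writing $\hat w=\beta_t(w_k)$, we get

$$\begin{aligned}\mathbf E^\tau\|\pi_t^\tau(w_k\cdot w_k)-\pi_t^\tau\|&=\mathbf E\|\hat wV_tV_t^*\hat w-V_tV_t^*\|_1\\&\le2\mathbf E\big[\|V_t\|_2\,\|[\hat w,V_t]\|_2\big]\le4\varepsilon.\end{aligned}$$

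By lower semicontinuity of the norm and Fatou's lemma, the same bound holds for $\pi_\infty$.

For a pure state, $\|\pi(w_k\cdot w_k)-\pi\|=2(1-\pi(w_k)^2)^{1/2}$. Anticommutation gives $\pi(w_1)^2+\pi(w_2)^2\le1$, so these two norms add up to at least $2$. Hence $\pi_\infty$ is pure with probability at most $4\varepsilon$, which proves (b). The last assertions follow from Theorem 1 and Proposition 1. ∎

**3.2. Spin chains.** On the spins $k=1,2,\dots$ consider the formal Hamiltonian

$$\mathsf H=\sum_k\Big(J_k(\sigma_k^1\sigma_{k+1}^1+\sigma_k^2\sigma_{k+1}^2)+J_k'\sigma_k^3\sigma_{k+1}^3+h_k\sigma_k^3\Big),$$

with $0<J_k\le1$, $|J_k'|\le1$ and real $h_k$. The fields may be unbounded, since one-site terms do not enter the Lieb–Robinson construction of the dynamics. We observe the first spin: $G_j=\sqrt\lambda\,\sigma_1^j$ for $j=1,2,3$, with any $\lambda>0$.

**Theorem 3.** *The chain collapses, and $\pi_\infty$ is almost surely pure, if either*

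*(a) $\liminf_k(J_k+|J_k'|)=0$, or*

*(b) $\limsup_k|h_k|/(1+|h_{k-1}|+|h_{k+1}|)=\infty$.*

*(c) If $h_k$ is bounded and $J_k'=0$ for all large $k$, the chain collapses if and only if the Jacobi matrix with diagonal $h_k$ and off-diagonal $J_k$ has no absolutely continuous spectrum.*

PROOF. First we check observability. Suppose the algebra $\mathcal A_0$ of Lemma 1 contains all operators on the first $k$ spins. From $\delta(\sigma_k^3)$ it obtains $\sigma_k^2\sigma_{k+1}^1-\sigma_k^1\sigma_{k+1}^2$. It then contains the coefficients $\sigma_{k+1}^1$ and $\sigma_{k+1}^2$. By induction $\mathcal A_0$ is dense. For (a) and (b) it remains to prove $\kappa=0$.

(a) Regard the first $k$ spins as the probe, and take this probe as $\mathcal N$. The bond from $k$ to $k+1$ is a combination of three products of Pauli matrices. Lemma 2 gives $\kappa\le2(2J_k+|J_k'|)$ for every $k$.

(b) Take $k\ge3$ with $\eta=(1+|h_{k-1}|+|h_{k+1}|)/|h_k|\le1$. Write $\mathsf H=\mathsf H^0+W$, where $W$ consists of the terms with coefficients $J_{k-1}$ and $J_k$. Since $W$ anticommutes with $\sigma_k^3$, the Schrieffer–Wolff generator $\Theta=\sigma_k^3W/(2h_k)$ satisfies $\Theta^*=-\Theta$ and $[\Theta,h_k\sigma_k^3]=-W$. Therefore $[\Theta,\mathsf H]=-W+O(\eta)$, and

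$$e^\Theta\mathsf He^{-\Theta}=\mathsf H+\int_0^1e^{s\Theta}[\Theta,\mathsf H]e^{-s\Theta}ds=\mathsf H^0+W'.$$

Here $W'$ acts on the spins $k-2,\dots,k+2$, and $\|W'\|\le C\eta$ with an absolute constant. The conjugation fixes the $G_j$, so it does not change $\kappa$.

Take the first $k-1$ spins as the probe. Let $\beta_t$ be generated by the terms of $\mathsf H^0$ supported on spins $\ge k$. Let $\mathcal N$ be generated by the probe and $\sigma_k^3$. Then $\beta_t$ fixes $\mathcal N$ pointwise, and the other terms of $\mathsf H^0$ lie in $\mathcal N$. Expand $W'$ in its $4^5$ products of Pauli matrices. These products normalise $\mathcal N$, and so do their images under $\beta_t$. Lemma 2 gives $\kappa\le C'\eta$, and $\eta$ can be made arbitrarily small.

(c) The Jordan–Wigner transformation of the spins $k\ge2$ puts the system in the setting of Theorem 2. The first bond, the first field and the finitely many $J'$ terms form $H$. The operator $\mathsf h$ is unitarily equivalent to twice the Jacobi matrix with its first row and column removed. This removal does not affect the absolutely continuous spectrum. ∎

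**Example 1.** Let $J_k=J_k'=1$, and let the $h_k$ be independent identically distributed Gaussian variables of any positive variance. Condition (b) holds almost surely, by the Borel–Cantelli lemma applied to disjoint triples of sites. So observation of one spin collapses the random-field Heisenberg chain, even from infinite temperature. No many-body localisation is assumed.

## 4. Linear quantum diffusion with local observation

**4.1. The model.** Let $\mathcal K$ be the complexification of a real separable Hilbert space, and put $x\cdot y=(\bar x|y)$. The fields $q(x),p(x)$ are linear in $x\in\mathcal K$, with $[q(x),p(y)]=i\,x\cdot y$. The Hamiltonian is $\frac12(p\cdot p+q\cdot Bq)$, where the *force operator* $B\ge0$ is real and bounded.

We observe $q(f_1),\dots,q(f_r)$ for real vectors $f_j$. Define $F:\mathbf C^r\to\mathcal K$ by $Fc=\sum c_jf_j$. The linear diffusion and its output are

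$$dq_t=p_t\,dt,\qquad dp_t=-Bq_t\,dt-F\,du_t,\qquad dY_t=F^*q_t\,dt+dw_t,\tag{4.1}$$

with quantum noises $w=A+A^*$ and $u=\frac i2(A^*-A)$ in the vacuum $\delta_\emptyset$. Note that $u_t\delta_\emptyset=\frac i2w_t\delta_\emptyset$.

As in [1, Theorem 2 and Remark 2], the solution is linear in the initial fields and the noises, and preserves the commutation relations. The $Y_s$, $s\le t$, generate an abelian von Neumann algebra $\mathcal Y_t$ that commutes with $q_t$ and $p_t$. Conditioning on $\mathcal Y_t$ defines the a posteriori state $\pi_t$.

The collapse criterion will be:

**(C)** *$B$ has no absolutely continuous spectrum, and the vectors $B^mf_j$, $m\ge0$, span a dense subspace of $\mathcal K$.*

**4.2. The stationary Riccati solution.** The operator $M=B-\frac i2FF^*$ is accretive. Its principal square root is

$$Z=\frac1\pi\int_0^\infty s^{-1/2}M(M+s)^{-1}ds.\tag{4.2}$$

It is symmetric for the form $x\cdot y$, so $Z=Z_1-iZ_2$ with real self-adjoint $Z_1,Z_2$. The integrand has numerical range in the fourth quadrant, because $((M+s)y|My)=\|My\|^2+s(y|My)$. Thus $Z_1,Z_2\ge0$, and $e^{-itZ}$ is a contraction for $t\ge0$. The equation $Z^2=M$ reads

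$$Z_1^2-Z_2^2=B,\qquad Z_1Z_2+Z_2Z_1=\tfrac12FF^*.$$

The first identity gives $\|Zx\|\le2\|Z_1x\|$. The second gives

$$\frac d{dt}(x_t|Z_1x_t)=-\tfrac12|F^*x_t|^2,\qquad x_t=e^{-itZ}x,\quad t\in\mathbf R.\tag{4.3}$$

In particular, $\int_0^\infty|F^*e^{-itZ}x|^2dt\le2\|Z_1\|\,\|x\|^2$.

**Proposition 2.** *The semigroup $e^{-itZ}$ tends strongly to zero if and only if (C) holds.*

The corresponding fact for $e^{-itM}$ belongs to the classical theory of dissipative operators [22]. We include a proof, using a comparison of damped and undamped motion as in [21].

PROOF. Let $e^{-itA}$ be a contraction semigroup with $A$ bounded. The strong limit $Q$ of $e^{itA^*}e^{-itA}$ satisfies $A^*Q=QA$. Conversely, any bounded solution of this equation satisfies $Q=e^{itA^*}Qe^{-itA}$. So the semigroup tends to zero exactly when $Q=0$ is the only solution. By (4.2) and $Z^2=M$, the equations for $A=Z$ and $A=M$ have the same solutions. It is therefore enough to treat $e^{-itM}$.

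Put $k(t)=F^*e^{-itM}x$ and $k_0(t)=F^*e^{-itB}x$. Differentiation gives

$$\|e^{-iTM}x-e^{-iTB}x\|^2=\operatorname{Re}\int_0^T(k_0-k|k)\,dt.$$

The right side is thus nonnegative, and Cauchy–Schwarz yields

$$\|x\|^2-\|e^{-iTM}x\|^2=\int_0^T|k|^2dt\le\int_0^T|k_0|^2dt.\tag{4.4}$$

If the $f_j$ are not cyclic, some $x\ne0$ has $k_0=0$. If $B$ has absolutely continuous spectrum, choose $x\neq0$ whose spectral measure has a bounded density. Then $k_0\in L^2(\mathbf R)$ by Plancherel's theorem. Replacing $x$ by $e^{-isB}x$ for large $s$ makes $\int_0^\infty|k_0|^2<\|x\|^2$. In both cases (4.4) shows that $e^{-itM}x$ does not tend to zero.

Now assume (C), and take $P$ from Appendix 2 for $B$ and the $f_j$. Sum (4.4) over an orthonormal basis adapted to $P$, using the bound $1$ on the range of $P$. In Hilbert–Schmidt norm this gives

$$\int_0^T\|F^*e^{-itM}\|_2^2\,dt\le\operatorname{rank}P+\int_0^T\|(1-P)e^{itB}F\|_2^2\,dt\le(\varepsilon+r\varepsilon^2)T.$$

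By transposition the integrand on the left is $\|e^{-itM}F\|_2^2$, which is nonincreasing. It therefore tends to zero. Hence $e^{-itM}M^mf_j\to0$ for all $m$ and $j$. These vectors have the same span as the $B^mf_j$, which is dense. ∎

**4.3. Arbitrary initial states.** Put

$$b_t(y)=p_t(y)-iq_t(Zy),\qquad \hat b_t(y)=-\frac i2\int_0^t(F^*e^{-i(t-s)Z}y)\cdot dY_s,$$

and $R(y)=b_0(y)+b_0(y)^*$. For $y=y_1+iy_2$ with real $y_1,y_2$,

$$R(y)=2p(y_1)+2q(Z_1y_2-Z_2y_1).$$

These are all the real fields if $Z_1$ is invertible, for instance if $B\ge m^2>0$. Under (C) they form a dense set of fields, since $\ker Z_1\subset\ker Z=0$.

**Proposition 3.** *Let $\varphi$ be any regular state with $\varphi(q(x)^2+p(x)^2)\le c\|x\|^2$ for real $x$, and let $\psi$ be its GNS vector. Then*

$$\mathbf E^\varphi\Big|\pi_t(e^{iR(y)})-e^{2i\operatorname{Re}\hat b_t(y)-(y|Z_1y)}\Big|^2\le4\|b_0(e^{-itZ}y)\psi\|^2.\tag{4.5}$$

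*Under (C), the right side tends to zero for every $y$.*

The state need not be Gaussian or given by a density operator in Fock space. When $B\ge m^2>0$, the Gibbs states at all temperatures are included.

PROOF. Let $\Psi=\psi\otimes\delta_\emptyset$. On this vector $du=\frac i2(dY-F^*q\,dt)$. So (4.1) and $Z^2=M$ give

$$db_t(y)\Psi=\big(b_t(-iZy)\,dt-\tfrac i2F^*y\cdot dY_t\big)\Psi.$$

Hence $b=b_t(y)-\hat b_t(y)$ satisfies $b\Psi=b_0(e^{-itZ}y)\Psi$. The field $b$ commutes with $\mathcal Y_t$, and $[b,b^*]=2a$ with $a=(y|Z_1y)$.

For $C\in\mathcal Y_t$ put $\vartheta(s)=(C\Psi|W_s\Psi)$, where $W_s=e^{is(b+b^*)}$. Since $bW_s=W_s(b+2ias)$,

$$\vartheta'(s)+2as\,\vartheta(s)=i(Cb\Psi|W_s\Psi)+i(C\Psi|W_sb\Psi).$$

The operator $C$ is normal and commutes with $W_s$. So the right side is at most $2\|b\Psi\|\,\|C\Psi\|$ in modulus, and the same bound holds for $|\vartheta(1)-e^{-a}\vartheta(0)|$. Taking the supremum over $\|C\Psi\|\le1$ gives (4.5). The last assertion follows from Proposition 2. ∎

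## 5. Complete collapse of a harmonic system

Let $Z_0$ be bounded and symmetric for $x\cdot y$, with $\operatorname{Re}Z_0\ge c>0$. Let $\psi_0$ be the pure Gaussian state with formal wave function $\exp(-\frac12q\cdot Z_0q)$, defined by $p(y)\psi_0=iq(Z_0y)\psi_0$. It is the vacuum of a Fock space $\Gamma(\mathfrak h)$, and $y\mapsto q(y)\psi_0$ is an isomorphism of $\mathcal K$ onto $\mathfrak h$.

Appendix 4 describes the propagator $V_t$ in this space. For a density operator $\rho$, let $\rho_t$ be the normalisation of $V_t\rho V_t^*$. Put $\psi_t=V_t\psi_0/\|V_t\psi_0\|$. This is the Gaussian filter of [1] started from $\psi_0$, and it is driven by the same output as $\rho_t$. Both are taken in the interaction picture, which changes neither purity nor distances between states.

**Theorem 4.** *For the system (4.1) and any $Z_0$ as above, the following are equivalent.*

*(i) $\mathbf E^\rho\big\|\rho_t-|\psi_t)(\psi_t|\big\|_1\to0$ for every density operator $\rho$ on $\Gamma(\mathfrak h)$.*

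*(ii) $\mathbf E^\rho\operatorname{Tr}\rho_t^2\to1$ for every such $\rho$.*

*(iii) Condition (C) holds.*

PROOF. *Reduction to one particle.* The vector $\Psi_0=\psi_0\otimes\delta_\emptyset$ is the vacuum of the Fock space over $\mathfrak h\oplus L^2(\mathbf R_+;\mathbf C^r)$. Let $\Pi_t$ project this one-particle space onto the closed complex span of the vectors $Y_j(s)\Psi_0$, $s\le t$. Let $D_t$ be the compression of $1-\Pi_t$ to $\mathfrak h$. It decreases strongly to a limit $D_\infty$.

The Weyl operators of the output map $\Psi_0$ to exponential vectors. Hence the projection onto the closure of $\mathcal Y_t\Psi_0$ is the second quantisation $\Gamma(\Pi_t)$. Under the unitary $U_t$ of Appendix 4, this subspace becomes the space of functions $c(Y)V_t\psi_0$ with scalar $c$. So $\Gamma(\Pi_t)$ becomes the pointwise projection onto $\psi_t$. This gives the exact formula

$$\mathbf E^\rho(\psi_t|\rho_t\psi_t)=\operatorname{Tr}\rho\,\Gamma(1-D_t).\tag{5.1}$$

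If $D_\infty=0$, the right side tends to $1$ for every $\rho$. This gives (i), and (i) implies (ii).

Conversely, let $\xi\in\mathfrak h$ be a unit vector and put $\xi'=(1-\Pi_t)\xi$. The algebra $\mathcal Y_t$ acts only on the Fock factor over the range of $\Pi_t$. Therefore

$$(\xi'|C\xi')=\|\xi'\|^2(\Psi_0|C\Psi_0),\qquad C\in\mathcal Y_t.$$

It follows that the component of $V_t\xi$ orthogonal to $\psi_t$ has norm $\|\xi'\|\,\|V_t\psi_0\|$ almost surely. Let $\rho$ be the equal mixture of $\psi_0$ and $\xi$. Computing the Gram determinant, the two eigenvalues of $\rho_t$ satisfy $\mathbf E^\rho\sqrt{\lambda_1\lambda_2}=\frac12\|\xi'\|$. Thus

$$\mathbf E^\rho(1-\operatorname{Tr}\rho_t^2)=2\mathbf E^\rho\lambda_1\lambda_2\ge\tfrac12(\xi|D_t\xi).$$

So (i) and (ii) are both equivalent to $D_\infty=0$.

*Reduction to a wave equation.* We have $D_\infty=0$ exactly when every one-particle vector $\Phi$ orthogonal to all $Y_j(s)\Psi_0$ has zero component in $\mathfrak h$. For any one-particle vector $\Phi$, define $x(t)\in\mathcal K$ and $\ell\in L^2(\mathbf R_+;\mathbf C^r)$ by

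$$x(t)\cdot y=(\Phi|q_t(y)\Psi_0),\qquad \int_0^t\ell\,ds=(\Phi|w_t\Psi_0).$$

The pair $(x(0),\ell)$ can be prescribed freely, and $x(0)=0$ exactly when the $\mathfrak h$-component of $\Phi$ vanishes. By (4.1),

$$\ddot x=-Bx-\tfrac i2F\ell,\qquad \dot x(0)=iZ_0x(0).$$

Orthogonality to the output means $\ell=-F^*x$.

Let $\mathcal S$ be the space of solutions of $\ddot x=-Mx$ with $F^*x\in L^2(\mathbf R_+)$. Then $D_\infty=0$ exactly when no nonzero element of $\mathcal S$ satisfies $\dot x(0)=iZ_0x(0)$.

By (4.3), $\mathcal S$ contains the space $\mathcal S_0$ of solutions $e^{-itZ}y$. The operator $Z+Z_0$ is invertible, because its real part is at least $c$. So every solution is uniquely the sum of an element of $\mathcal S_0$ and a solution with $\dot x(0)=iZ_0x(0)$. Hence $D_\infty=0$ if and only if $\mathcal S=\mathcal S_0$.

*Sufficiency of (C).* Let $x\in\mathcal S$, and put

$$y_1=\dot x-iZx,\qquad y_2=\dot x+iZ^*x,\qquad y_3=\dot x+iZx.$$

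Then

$$\dot y_1=-iZy_1,\qquad \dot y_2=iZ^*y_2+iFF^*x,\qquad \dot y_3=iZy_3.$$

The function $y_1$ is bounded on $\mathbf R_+$. So is $y_2$: the scalar product of its Duhamel term with a vector $z$ has modulus

$$\Big|\int_0^t(F^*e^{-i(t-s)Z}z\,|\,F^*x(s))\,ds\Big|\le\sqrt{2\|Z_1\|}\,\|z\|\,\|F^*x\|_{L^2}.$$

Therefore $2iZ_1x=y_2-y_1$ is bounded. Since $\|Zx\|\le2\|Z_1x\|$, so is $y_3=y_1+2iZx$. By Proposition 2, for every $z$,

$$y_3(0)\cdot z=y_3(t)\cdot e^{-itZ}z\longrightarrow0.$$

Thus $y_3=0$, which means $x\in\mathcal S_0$.

*Necessity of (C).* If (C) fails, neither $e^{-itZ}$ nor its complex conjugate $e^{itZ^*}$ tends strongly to zero. So $Q=\lim e^{-itZ}e^{itZ^*}$ is nonzero, and $e^{itZ}Q=Qe^{itZ^*}$. For $y\ne0$ in the range of $Q$, the solution $e^{itZ}y$ is therefore bounded on $\mathbf R_+$. By (4.3) it belongs to $\mathcal S$.

If $Zy\ne0$, this solution is not in $\mathcal S_0$. If $Zy=0$, it is constant, so $F^*y=0$, and then $ty$ lies in $\mathcal S\setminus\mathcal S_0$. In either case $\mathcal S\ne\mathcal S_0$. ∎

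**Remark 1.** If $Z_1$ is invertible, we may take $Z_0=Z$. The right side of (4.5) then vanishes for $\psi=\psi_0$. So, in the Schrödinger picture, the Gaussian filter is always a phase-space translate of the single wave function

$$\exp\Big(-\tfrac12\,q\cdot\big(B-\tfrac i2FF^*\big)^{1/2}q\Big).$$

Under (C), every density operator in its Fock space collapses in trace norm to these translates. For $\mathcal K=\mathbf C$, $B=0$ and $f=\sqrt\lambda$, we get $Z=\frac12\sqrt\lambda(1-i)$ and coordinate dispersion $\lambda^{-1/2}$. This is the stationary solution of [1], in units $\hbar=m=1$.

**Example 2.** Consider a half-infinite chain of atoms with masses $m_k>0$, joined by unit springs and attached to a wall. Observe the position of the first atom. In mass-weighted coordinates $B$ is a Jacobi matrix with diagonal $2/m_k$, and the observed vector is cyclic.

Suppose the masses take finitely many values. Remling [23] proved that a half-line Jacobi matrix whose entries take finitely many values has absolutely continuous spectrum only if it is eventually periodic. The converse is classical. Hence *the chain collapses if and only if its masses are not eventually periodic.* The same alternative holds in Theorem 3(c) when $J_k$ and $h_k$ take finitely many values.

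**Example 3.** On $\mathbf Z^d$ let $B=-\Delta+m^2+gv$, where the $v(x)$ are independent and uniform on $[0,1]$. Observe the atom at the origin. For large $g$ the spectrum is almost surely pure point [24], and the observed vector is then almost surely cyclic [25]. So observation of one atom, however weak, collapses the whole crystal. Whenever absolutely continuous spectrum is present, no finite set of observed atoms does so, at any strength.

The recent preprints [26] assert pure point spectrum for all $g>0$ when $d=2$, and absolutely continuous spectrum for small $g$ when $d\ge3$. Granting them, Theorem 4 gives collapse at every positive disorder in the plane, and both a collapsing and a non-collapsing regime in dimension three and above. None of our theorems relies on these preprints.

## Appendix

**1.** For normal states of a von Neumann algebra, Araki's relative entropy $S(m\|m_0)$ is convex and lower semicontinuous in $m$. We use three further properties [27, Chapter 5]. If $m\le cm_0$, then $S(m\|m_0)\le\log c$. Pinsker's inequality states that $S(m\|m_0)\ge\frac12\|m-m_0\|^2$. For $m=am'+(1-a)m''$, Donald's identity states that

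$$aS(m'\|m_0)+(1-a)S(m''\|m_0)=S(m\|m_0)+aS(m'\|m)+(1-a)S(m''\|m).$$

**2.** *Let $\mathsf h$ be self-adjoint with no absolutely continuous spectrum. Given vectors $v_1,\dots,v_l$ and $\varepsilon>0$, for all large $T$ there is an orthogonal projection $P$ with*

$$\operatorname{rank}P\le\varepsilon T,\qquad \|(1-P)e^{it\mathsf h}v_j\|\le\varepsilon\quad(|t|\le T,\ j\le l).$$

Indeed, we may assume $\|v_j\|\le1$. The sum of the spectral measures of the $v_j$ is singular. So all but $\varepsilon^2/4$ of its mass lies in a finite union of intervals of total length at most $\varepsilon^2/(4l)$. Cut this union into at most $\varepsilon T/(2l)+O(1)$ intervals $\Lambda$ of length at most $\varepsilon/(2T)$. Let $P$ project onto the span of the vectors $1_\Lambda(\mathsf h)v_j$. Discarding the complement of the union costs at most $\varepsilon/2$ in norm. Replacing $e^{it\mathsf h}$ by a constant on each $\Lambda$ costs at most $\varepsilon/2$ more.

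**3.** Pearson's theorem [28, Theorem XI.7] is the following. Let $A$ and $\mathsf h$ be self-adjoint, possibly on different Hilbert spaces. Let $\mathcal J$ be bounded and map the domain of $\mathsf h$ into that of $A$, and suppose that $A\mathcal J-\mathcal J\mathsf h$ extends to a trace class operator. Then $e^{-isA}\mathcal Je^{is\mathsf h}v$ converges as $s\to\pm\infty$ for every $v$ in the absolutely continuous subspace of $\mathsf h$.

**4.** Let $G_j(s)$ be the field $q(f_j)$ evolved by (4.1) without noise. The commutators of these fields are imaginary scalars. In the representation of the noise in which $u$ is diagonal, define

$$U_t=\exp\Big(-i\sum_j\int_0^tG_j(s)\,du_j(s)-\frac12\sum_{j,k}\int_0^t\!\!\int_0^s[G_j(s),G_k(s')]\,du_k(s')\,du_j(s)\Big).$$

On each path this is a Weyl operator times a phase, so $U_t$ is unitary. It is the time-ordered exponential of $-i\sum_j\int G_j\,du_j$. By the Weyl relations, $U_t^*(\cdot)U_t$ maps the freely evolved fields at time $t$ to $q_t,p_t$, and maps $w_s$ to $Y_s$ for $s\le t$.

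In the representation in which $w$ is diagonal, $U_t(\psi\otimes\delta_\emptyset)$ is a square-integrable vector function of a Wiener path. This function is $V_t\psi$. The operator $V_t\rho V_t^*$ is defined through the spectral decomposition of $\rho$, and its trace is the density of $\mathbf P^\rho$. For $\psi_0$ the output law is Gaussian and absolutely continuous, hence equivalent to Wiener measure. So $V_t\psi_0\ne0$ almost surely.
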